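\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}
\newcommand{\bw}{\mathbf w}
\newcommand{\bp}{\mathbf p}
\newcommand{\bxi}{\boldsymbol\xi}

\begin{document}

\title{An Elementary Convergence Proof for Multivariate Fields of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ducotterd and Unser on the convergence of the heavy-ball method with restart for multivariate fields of experts. One identity for quadratic polynomials shows that the gradients decay geometrically, and the finite length of the iterates follows from the update rule. No Lyapunov function, Kurdyka-\L ojasiewicz theorem, or abstract convergence theorem is needed. The proof covers the algorithm as stated, with its positive tolerance. It also covers zero tolerance when the momentum stays away from one, a hypothesis that the original proof uses tacitly, and there it does not require bounded iterates. With zero tolerance and no further hypothesis, the statement is false: we construct a field of experts on which the iterates are bounded and do not converge.
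\end{abstract}

\section{Introduction}

Variational methods reconstruct an image $\bx\in\R^n$ from noisy measurements $\mathbf y\approx\mathbf H\bx$ by minimizing
\begin{equation}\label{eq:obj}
f(\bx)=\tfrac12\|\mathbf H\bx-\mathbf y\|_2^2+\lambda R(\bx),\qquad \lambda>0.
\end{equation}
Ducotterd and Unser \cite{mfoe} take for $R$ a multivariate field of experts (MFoE), which extends the model of \cite{foe}, and minimize $f$ by a heavy-ball method with restart. Their convergence theorem \cite[Theorem~2]{mfoe} says that a bounded sequence of iterates has finite length and tends to a stationary point.

Their proof adds a kinetic term to $f$, tunes its weight, and verifies the three conditions of an abstract theorem based on the Kurdyka-\L ojasiewicz (KL) property. The purpose of the kinetic term is to make the decrease of the energy control the steps. We estimate the gradients instead, since the restart test already controls them. This paper makes three contributions.

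\begin{itemize}
\item \textbf{Elementary Proof:} We prove the convergence theorem with linear algebra and geometric series (Appendix~\ref{app:main}). The required properties of the potentials are also proved here (Appendix~\ref{app:pot}), so that no result of \cite{mfoe} is used.
\item \textbf{Stronger Conclusion:} The gradients always decay geometrically. When the momentum stays away from one, the iterates converge linearly and need not be assumed bounded.
\item \textbf{Range of Validity:} We show that the theorem fails if the stopping test is removed while the momentum is allowed to approach one, and we give conditions that restore it. The convergence proof does not depend on this part.
\end{itemize}

\section{Related Work}

The heavy-ball method is due to Polyak \cite{polyak64}, and restarts triggered by the objective were popularized in \cite{restart}. For nonconvex energies, the usual route to finite length is the KL framework of \cite{abs}. It was adapted to inertial methods in \cite{ipiano}, and this is the version applied in \cite{mfoe}. A length formula for constant momentum and semialgebraic objectives is given in \cite{josz}. We are not aware of another analysis of the algorithm of \cite{mfoe}.

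The ingredients of our rate estimate are classical. Sufficient decrease and an inequality $f-f_*\le C\|\nabla f\|_2^2$ give a linear rate \cite{polyak63,kns}, and the inequality is only needed along the iterates \cite{mannel}. That quadratic and polyhedral structure yields bounds of this kind is known from \cite{luotseng} and, closest to our argument, from the calculus of KL exponents in \cite{lipong}. We derive the bound that we need directly. Safeguarded methods with general directions are analyzed in \cite{zerofpr}, where the directions are assumed to be bounded by the current residual. Heavy-ball steps need not satisfy such a bound.

Finally, our counterexample contains a decaying spiral. Heavy-ball cycles on the roots of unity were constructed in \cite{gtd}. Decaying versions for constant momentum appear in \cite{hernanz}, which relates them to the waves of Pasechniuk-Vilensky. We use a spiral to postpone restarts while another coordinate drifts through a set of stationary points.

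\section{Description of the Model}

\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+=\max(t,0)$, and $\mathcal B_\mu=\{\bw\in\R^d:\|\bw\|_1\le\mu\}$. The Moreau envelope of the $\ell_\infty$-norm with parameter $\mu>0$ is
\[
\rho_\mu(\bx)=\min_{\mathbf z\in\R^d}\Big(\|\mathbf z\|_\infty+\tfrac1{2\mu}\|\mathbf z-\bx\|^2\Big).
\]
We use its standard dual form \cite{moreau}
\begin{equation}\label{eq:dual}
\mu\rho_\mu(\bx)=\max_{\bw\in\mathcal B_\mu}\big(\langle\bw,\bx\rangle-\tfrac12\|\bw\|^2\big),
\qquad
\nabla(\mu\rho_\mu)(\bx)=\operatorname{Proj}_{\mathcal B_\mu}(\bx),
\end{equation}
where the maximum is attained at the Euclidean projection $\operatorname{Proj}_{\mathcal B_\mu}(\bx)$.

A $C^1$ function is \emph{piecewise quadratic} if the space is covered by finitely many closed polyhedra, called pieces, on each of which the function and its gradient agree with a polynomial of degree at most two and its gradient. This property is preserved by linear combinations and by composition with linear maps.

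\subsection{General Setting}

The MFoE regularizer is
\begin{equation}\label{eq:mfoe}
R(\bx)=\sum_{k=1}^K\sum_{i=1}^n\psi_k\big((\mathbf W_k\bx)_i\big),
\qquad
\psi_k(\mathbf z)=\mu_k\rho_{\mu_k}(\mathbf z)-\mu_k\rho_{\tau_k\mu_k}(\mathbf Q_k\mathbf z).
\end{equation}
Here, $(\mathbf W_k\bx)_i\in\R^d$ is the response of a $d$-channel convolution at pixel $i$. The matrix $\mathbf W$ that stacks the $\mathbf W_k$ has norm one, and the parameters $\mathbf Q_k\in\R^{d\times d}$ and $\tau_k$ satisfy the hypotheses of the next result.

\medskip
\begin{theorem}\label{thm:pot}
\textit{Let $\|\mathbf Q_k\|_\infty\le1$ and $\tau_k>\|\mathbf Q_k\|^2$. Then $\psi_k$ vanishes at the origin and is positive elsewhere. It is piecewise quadratic, and its gradient is nonexpansive.}
\end{theorem}
\medskip

Theorem~\ref{thm:pot} contains \cite[Theorem~1]{mfoe} and is proved in Appendix~\ref{app:pot}. It shows that $f$ is nonnegative and piecewise quadratic, and that $\nabla f$ is Lipschitz continuous with constant $L=\|\mathbf H\|^2+\lambda$. Our convergence proof uses nothing else about $f$.

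\subsection{Optimization}

Algorithm~\ref{alg} restates the method of \cite{mfoe}. We take $\bx_{-1}=\bx_0$, although the convergence results hold for any $\bx_{-1}$. We call $k$ a \emph{restart} if the candidate is rejected at iteration $k$. By $\varepsilon=0$, we mean that the stopping test is omitted.

\begin{algorithm}[t]
\caption{Heavy-Ball with Restart \cite{mfoe}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} stepsize $\alpha$, starting point $\bx_0$, tolerance $\varepsilon>0$
\State $\beta_0=1/2$, \ $c=\alpha(1-L\alpha/2)$
\For{$k=0,1,2,\dots$}
\State $\tilde\bx=\bx_k-\alpha\nabla f(\bx_k)+\beta_k(\bx_k-\bx_{k-1})$
\If{$f(\tilde\bx)\le f(\bx_k)-c\|\nabla f(\bx_k)\|^2$}
\State $\bx_{k+1}=\tilde\bx$, \ $\beta_{k+1}=(1+\beta_k)/2$
\Else
\State $\bx_{k+1}=\bx_k-\alpha\nabla f(\bx_k)$, \ $\beta_{k+1}=1/2$
\EndIf
\State Stop if $\|\bx_{k+1}-\bx_k\|\le\varepsilon\|\bx_{k+1}\|$
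\EndFor
\end{algorithmic}
\end{algorithm}

\medskip
\begin{theorem}\label{thm:main}
\textit{Let $\alpha\in(0,2/L)$ and let $\{\bx_k\}_{k\ge0}$ be an infinite sequence generated by Algorithm~\ref{alg} with $\varepsilon\ge0$. Then $\|\nabla f(\bx_k)\|=O(q^k)$ for some $q\in(0,1)$. Moreover,
\begin{equation}\label{eq:length}
\sum_{k\ge0}\|\bx_{k+1}-\bx_k\|<\infty
\end{equation}
and $\bx_k$ tends to a stationary point of $f$ in each of the following cases.
\begin{itemize}
\item[(a)] We have $\sup_k|\beta_k|<1$. In this case, the $\beta_k$ may follow any rule and the convergence is linear.
\item[(b)] The sequence is bounded and $\varepsilon>0$.
\end{itemize}}
\end{theorem}
\medskip

The proof is in Appendix~\ref{app:main}. Case (b) is \cite[Theorem~2]{mfoe} for the algorithm exactly as stated. It is mainly a result on termination, since a convergent sequence that never meets the stopping test must tend to the origin.

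Case (a) contains what the argument of \cite{mfoe} establishes, as that argument makes no use of the tolerance. Indeed, the first condition in \cite[Appendix~B]{mfoe} requires a single $\delta>0$ such that
\[
\beta_k^2<1-\frac{\delta\alpha}{1-L\alpha/2}\qquad\text{for all }k.
\]
Such a $\delta$ exists only if $\sup_k\beta_k<1$. Algorithm~\ref{alg} does not ensure this, because $j$ acceptances after a restart raise the momentum to $1-2^{-j-1}$. Capping $\beta_k$ at any constant below one is enough to obtain case (a).

\section{Analysis of the Case of Zero Tolerance}

It is natural to read \cite[Theorem~2]{mfoe} as a claim about $\varepsilon=0$ with uncapped momentum. That claim holds under mild additional conditions.

\medskip
\begin{theorem}\label{thm:zero}
\textit{Let $\alpha\in(0,2/L)$ and $\varepsilon=0$. A bounded sequence generated by Algorithm~\ref{alg} satisfies \eqref{eq:length} and tends to a stationary point if (i) it has finitely many restarts, or (ii) its restarts $s_1<s_2<\cdots$ satisfy $\log s_{i+1}=o(s_i)$, or (iii) one of its cluster points is an isolated stationary point.}
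\end{theorem}
\medskip

Without an additional condition, the claim is false.

\medskip
\begin{theorem}\label{thm:counter}
\textit{There are an objective \eqref{eq:obj}, \eqref{eq:mfoe} with $n=4$, $d=1$, zero-mean filters, and invertible $\mathbf H$, a stepsize $\alpha\in(0,2/L)$, and a starting point for which Algorithm~\ref{alg} with $\varepsilon=0$ generates a bounded sequence that does not converge.}
\end{theorem}
\medskip

The proofs are in Appendices~\ref{app:zero} and~\ref{app:counter}. The example is finely tuned and has $\alpha L$ very close to two. It delimits the theorem and does not suggest a failure of the reconstructions reported in \cite{mfoe}.

\section{Conclusion}

We have derived the convergence of the heavy-ball method with restart on MFoE objectives from the geometric decay of the gradients. This decay requires only the restart test and the finiteness of the number of quadratic pieces. A cap on the momentum turns it into linear convergence of the iterates from every starting point. With neither a cap nor a stopping test, even bounded iterates may fail to converge.

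\appendix

\subsection{Proof of Theorem 1}\label{app:pot}

We drop the index $k$. Clearly, $\psi(\mathbf 0)=0$. For positivity, we use the dual form of the comparison made in \cite{mfoe}. By \eqref{eq:dual}, $\mu\rho_{\tau\mu}(\mathbf Q\bx)=\langle\bw,\mathbf Q\bx\rangle-\frac\tau2\|\bw\|^2$ for some $\bw\in\mathcal B_\mu$. Since $\|\mathbf Q\|_\infty\le1$, the vector $\mathbf Q^T\bw$ lies in $\mathcal B_\mu$. Inserting it in \eqref{eq:dual} gives
\[
\psi(\bx)\ge\tfrac12\big(\tau-\|\mathbf Q\|^2\big)\|\bw\|^2 .
\]
This is positive if $\bw\ne\mathbf 0$. Otherwise, $\psi(\bx)=\mu\rho_\mu(\bx)$, which is positive for $\bx\ne\mathbf 0$.

The sums of a face of $\mathcal B_\mu$ and its normal cone form a finite cover of $\R^d$ by polyhedra. On each of them, $\operatorname{Proj}_{\mathcal B_\mu}$ is the orthogonal projection onto the affine hull of the face. Hence, $\psi$ is piecewise quadratic, with Hessians $\mathbf P-\mathbf Q^T\mathbf P'\mathbf Q/\tau$ for orthogonal projectors $\mathbf P$ and $\mathbf P'$. Both terms lie between $\mathbf 0$ and $\mathbf I$, so their difference has norm at most one. Integration along segments shows that $\nabla\psi$ is nonexpansive. $\square$

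\subsection{Proof of Theorem 2}\label{app:main}

Let $\bg_k=\nabla f(\bx_k)$ and $\bd_k=\bx_k-\bx_{k-1}$.

\medskip\noindent\textbf{Gradients.} Every iteration satisfies
\begin{equation}\label{eq:descent}
f(\bx_{k+1})\le f(\bx_k)-c\|\bg_k\|^2,
\end{equation}
by the test if the candidate is accepted and by the $L$-Lipschitz continuity of $\nabla f$ otherwise. As $f\ge0$ and $c>0$, the values $f(\bx_k)$ decrease to a limit $f_*$, and $\bg_k\to\mathbf 0$.

Consider a piece that contains $\bx_k$ for infinitely many $k$, and let $p$ be its polynomial, with $\nabla p(\bx)=\mathbf A\bx-\mathbf b$. Since $\bg_k\to\mathbf 0$ and the range of $\mathbf A$ is closed, $\mathbf b=\mathbf A\bar\bx$ for some $\bar\bx$. For these $k$, we thus have $\bg_k=\mathbf A(\bx_k-\bar\bx)$ and
\[
f(\bx_k)=p(\bar\bx)+\tfrac12\langle\bg_k,\mathbf A^\dagger\bg_k\rangle,
\]
where $\mathbf A^\dagger$ is the pseudoinverse. Letting $k\to\infty$ shows that $p(\bar\bx)=f_*$. There are finitely many pieces, so $f(\bx_k)-f_*\le C\|\bg_k\|^2$ for some $C>c$ and all large $k$. By \eqref{eq:descent}, $f(\bx_k)-f_*$ then contracts by the factor $q^2=1-c/C$ at each step. Since it also bounds $c\|\bg_k\|^2$, we get $\|\bg_k\|=O(q^k)$.

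It remains to prove \eqref{eq:length}. The iterates then converge, and the limit is stationary because $\bg_k\to\mathbf 0$.

\medskip\noindent\textbf{Case (a).} Both updates satisfy
\begin{equation}\label{eq:step}
\|\bd_{k+1}\|\le|\beta_k|\,\|\bd_k\|+\alpha\|\bg_k\|.
\end{equation}
If $\sup_k|\beta_k|<1$, then $\|\bd_k\|$ decays geometrically.

\medskip\noindent\textbf{Case (b).} We first show that the path is almost straight between restarts. Suppose that no restart lies strictly between $s$ and $t>s$. Choose a unit vector $\mathbf e$ with $\langle\mathbf e,\bd_t\rangle=\|\bd_t\|$ and let $\Delta_k=\|\bd_k\|-\langle\mathbf e,\bd_k\rangle$, so that $\Delta_t=0$. For $s<k<t$, the relation $\beta_k\bd_k=\bd_{k+1}+\alpha\bg_k$ gives $\beta_k\Delta_k\le\Delta_{k+1}+2\alpha\|\bg_k\|$. The product of these $\beta_k$ is at least $\prod_{j\ge1}(1-2^{-j})\ge\frac14$. Hence, $\Delta_k\le8\alpha\sum_{j\ge k}\|\bg_j\|=O(q^k)$ and, uniformly in $s$ and $t$,
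\begin{equation}\label{eq:straight}
\sum_{k=s+1}^t\|\bd_k\|\le\|\bx_t-\bx_s\|+O(q^s).
\end{equation}

If there are finitely many restarts, we let $t\to\infty$ and conclude by boundedness. Otherwise, let $s<t$ be consecutive restarts. Since $\bd_{s+1}=-\alpha\bg_s$, \eqref{eq:step} gives
\begin{equation}\label{eq:after}
\|\bd_k\|\le\alpha\sum_{j\ge s}\|\bg_j\|=O(q^s)\qquad(k>s).
\end{equation}
The stopping test never succeeds, so $\|\bx_k\|\le\|\bd_k\|/\varepsilon=O(q^s)$ for $k>s$. As $\bx_s=\bx_{s+1}-\bd_{s+1}$, the right side of \eqref{eq:straight} is $O(q^s)$, which is summable over $s$. $\square$

\subsection{Proof of Theorem 3}\label{app:zero}

Neither \eqref{eq:straight} nor \eqref{eq:after} uses the tolerance. The former settles (i). In case (ii), the latter bounds the length after $s_1$ by a multiple of $\sum_i s_{i+1}q^{s_i}<\infty$.

In case (iii), we may assume infinitely many restarts, so that $\bd_k\to\mathbf 0$ by \eqref{eq:after}. The cluster set is then connected. It consists of stationary points, so it reduces to the isolated one, $\bar\bx$. Near the origin, the continuous map $\bxi\mapsto\nabla f(\bar\bx+\bxi)$ is positively homogeneous and has no other zero. Therefore, $\|\bx_k-\bar\bx\|=O(\|\bg_k\|)=O(q^k)$. $\square$

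\subsection{Proof of Theorem 4}\label{app:counter}

We take $\alpha=1$ and first construct an energy $F(u,z)$ on $\R\times\R^2$, with $\R^2$ identified with $\mathbb C$. The coordinate $u$ will cross $[-1,1]$ infinitely often, while $z$ spirals to zero and supplies the decrease required by the test. We then realize $F$ by an MFoE.

Three parameters are fixed in turn: an angle $\theta>\pi/3$ close to $\pi/3$, a small $\kappa>0$, and a small $\sigma>0$. We choose $\theta$ so that $\omega=e^{\mathrm i\theta}$ is a root of unity of odd order $m$. Then $\bar a=2-2\cos\theta$ is slightly larger than one. We let $b_k=1-2^{-k}$, which is the momentum applied $k$ iterations after a restart, including $b_0=0$.

\medskip\noindent\textbf{Step 1: A scalar orbit.} Define
\[
t_0=1,\qquad t_{k+1}=t_k-\kappa(t_k)_++b_k(t_k-t_{k-1})\quad(k\ge0).
\]
All decrements $t_k-t_{k+1}$ are at least $\kappa/4$. Let $J$ be the last index with $t_J>0$. The decrements are at most $(J+1)\kappa$, so $|t_k|\asymp k$ as $k\to\infty$. Up to index $J+1$, each $t_k$ is given by a polynomial in $\kappa$ that equals one at zero. Hence, $J\to\infty$ as $\kappa\to0$, and we ensure $t_{J+1}<0$ by avoiding countably many $\kappa$.

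\medskip\noindent\textbf{Step 2: A spiral from rest.} In this step, the implied constants depend only on $\theta$ unless indicated otherwise. Let
\[
P(z)=\tfrac12\sum_{j=0}^{m-1}\langle z,e^{\mathrm i\phi}\omega^j\rangle_+^2 .
\]
Since $m$ is odd, the $m$ lines across which the Hessians of the summands jump are distinct. Thus, $P$ is not a multiple of $|z|^2$, and its angular derivative is nonzero on some arc. We fix $\phi$ so that $1$ lies on none of these lines and $\nabla P(1)\notin\R$. With $r=1-J^{-2}$ and $\zeta=r\omega$, we define real numbers $a,\eta$ and a function $h$ by
\[
a+\eta\nabla P(1)=2-\zeta-\zeta^{-1},\qquad h(z)=\tfrac a2|z|^2+\eta P(z).
\]
Then $a=\bar a+O(J^{-2})$ and $\eta=O(J^{-2})$. Homogeneity and invariance under multiplication by $\omega$ give
\begin{equation}\label{eq:exact}
\zeta^{k+1}=2\zeta^k-\zeta^{k-1}-\nabla h(\zeta^k).
\end{equation}
We claim that, for large $J$, there are a diagonal matrix $\mathbf B=O(1/J)$ and a sequence $\{z_k\}_{k\ge0}$ such that
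\begin{align}
z_{k+1}&=z_k-\nabla h(z_k)-1_{\{k\le J\}}\mathbf Bz_k+b_k(z_k-z_{k-1})&&(k\ge0),\label{eq:rec}\\
z_k&=\zeta^k\big(1+O(2^{-k})\big)&&(k\ge J).\label{eq:asym}
\end{align}

For $k\ge1$, \eqref{eq:rec} defines a backward map $(z_k,z_{k+1})\mapsto(z_{k-1},z_k)$. For $k>J$, it is a small Lipschitz perturbation of $(z,z')\mapsto(z-z',z)$, whose norm is $(1+\sqrt5)/2$. It is therefore $1.7$-Lipschitz. By \eqref{eq:exact}, the sequence $\zeta^k$ follows this map up to an error $O((r/2)^k)$. Iterating backward from $(\zeta^N,\zeta^{N+1})$ thus gives
\[
|z_k-\zeta^k|=O\Big(\sum_{j>k}1.7^{j-k}(r/2)^j\Big)=O\big((r/2)^k\big)\qquad(J\le k\le N).
\]
A diagonal subsequence as $N\to\infty$ yields $\{z_k\}_{k\ge J}$ that satisfies \eqref{eq:asym}, and \eqref{eq:rec} for $k>J$.

For $(\varphi_1,\varphi_2)\in[0,2\pi]^2$, set $\theta_i=\theta+\varphi_i/J$ and $\mathbf B=\operatorname{diag}(2\cos\theta-2\cos\theta_i)_{i=1,2}$, and continue backward to $z_0$. For $1\le k\le J$, the $i$th coordinate obeys
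\[
z_{k-1}^{(i)}=2\cos\theta_i\,z_k^{(i)}-z_{k+1}^{(i)}+O(2^{-k}+J^{-2})\big(|z_k|+|z_{k+1}|\big).
\]
The matrix of the unperturbed recurrence has uniformly bounded powers, because $\theta_i$ is near $\pi/3$. By the discrete Gr\"onwall inequality, the $z_k$ are uniformly bounded. Summing the errors and using $r^J=1-O(1/J)$, we obtain
\begin{equation}\label{eq:phase}
z_k=\big(\cos(k\theta_1-\varphi_1),\,\sin(k\theta_2-\varphi_2)\big)+O(2^{-k}+1/J)\qquad(0\le k\le J+1).
\end{equation}

It remains to satisfy \eqref{eq:rec} at $k=0$. That is, we need a zero of the continuous function $E(\varphi_1,\varphi_2)=z_1-z_0+\nabla h(z_0)+\mathbf Bz_0$. Let $y_0=1$ and $y_{k+1}=(1-\bar a)y_k+b_k(y_k-y_{k-1})$. No two consecutive $y_k$ vanish. For fixed $l$, the Wronskian $w_k=y_kz_{k+1}-y_{k+1}z_k$ satisfies $w_0=E+O(1/J)$ and $w_k=b_kw_{k-1}+O_l(1/J)$ for $1\le k\le l$. With \eqref{eq:phase}, this gives
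\[
b_1\cdots b_l\,E=\big(\chi(\varphi_1),\chi(\varphi_2+\tfrac\pi2)\big)+O(2^{-l})\big(|y_l|+|y_{l+1}|\big)+O_l(1/J),
\]
where $\chi(\varphi)=y_l\cos((l+1)\theta-\varphi)-y_{l+1}\cos(l\theta-\varphi)$. This sinusoid has amplitude $|y_l\omega-y_{l+1}|\asymp|y_l|+|y_{l+1}|$. We take $l$, and then $J$, so large that the total error is smaller than this amplitude.

Let each $\varphi_i$ range between a maximizer and a minimizer of the corresponding sinusoid. On the resulting rectangle, the $i$th coordinate of $E$ has opposite signs on the two sides where $\varphi_i$ is constant. By the Poincar\'e-Miranda theorem \cite{miranda}, a continuous map with this property has a zero. This proves the claim.

We have $z_0\ne0$, since otherwise all $z_k$ would vanish. For large $J$, we also have $h(z)\ge\frac{1+\bar a}4|z|^2$. Since $2^{-J}=o(1-r)$, \eqref{eq:asym} then gives
\begin{equation}\label{eq:mono}
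h(z_{k+1})\le r\,h(z_k)\qquad(k\ge J).
\end{equation}

\medskip\noindent\textbf{Step 3: The energy.} The function $T(t,s)=\frac12(t+s)_+^2+\frac12(t-s)_+^2-t_+^2$ lies in $[0,s^2]$. It equals $s^2$ for $t\ge|s|$ and zero for $t\le-|s|$. For a symmetric matrix $\mathbf M$ with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\mathbf e_i$, the function
\[
S_{\mathbf M}(t,z)=\tfrac12\sum_{i=1}^2\lambda_iT(t,\langle\mathbf e_i,z\rangle)
\]
therefore equals $\frac12\langle z,\mathbf Mz\rangle$ for $t\ge|z|$ and zero for $t\le-|z|$. Choose a power $\omega_*$ of $\omega$ with $\langle z_0,\omega_*\rangle>0$, and define
\begin{align*}
\mathbf A&=\mathbf I-\nabla^2h(\omega_*)-\sigma^2z_0z_0^T,\\
G(t,z)&=\tfrac\kappa2t_+^2+S_{\mathbf A}\big(t+2\langle\omega_*,z\rangle,z\big)+S_{\mathbf B-\mathbf A}\big(t-2\langle\omega_*,z\rangle,z\big),\\
F(u,z)&=h(z)+G(u-1,z)+G(-u-1,z).
\end{align*}
Write $t=|u|-1$. For $|z|<1/3$, we have
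\begin{equation}\label{eq:regions}
F=\tfrac\kappa2t_+^2+h(z)+\tfrac12\langle z,\mathbf Mz\rangle,\qquad
\mathbf M=\begin{cases}
\mathbf B,&t>3|z|,\\
\mathbf 0,&t<-3|z|,\\
\mathbf A,&|t|+|z|<2\langle\omega_*,z\rangle.
\end{cases}
\end{equation}
By construction, there are finitely many nonzero vectors $\bw_i$ and numbers $e_i$ with
\begin{equation}\label{eq:ridge}
F(u,z)=\tfrac12|z|^2+\sum_i\pm\tfrac12\big(\langle\bw_i,(u,z)\rangle-e_i\big)_+^2 ,
\end{equation}
where $\Gamma=\sum_i\|\bw_i\|^2$ is at most an absolute constant times $|a-1|+m|\eta|+\kappa+\|\mathbf A\|+\|\mathbf B\|$. The successive choices of $\theta$, $\kappa$, and $\sigma$ make this quantity as small as we wish. In particular, $\nabla F$ is $2$-Lipschitz. Since $|S_{\mathbf M}|\le\frac12\|\mathbf M\||z|^2$, we also have everywhere
\begin{equation}\label{eq:bounds}
\tfrac\kappa2t_+^2+\tfrac14|z|^2\le F\le\tfrac\kappa2t_+^2+|z|^2 .
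\end{equation}
Being nonnegative with a $2$-Lipschitz gradient, $F$ satisfies $\|\nabla F\|^2\le4F$.

\medskip\noindent\textbf{Step 4: The iterates.} In this step, the implied constants are independent of $\sigma$ and $j$. Set $\gamma_0=\sigma^2$. Let $N_j$ be the least integer with $N_j\ge\sigma/\gamma_j$ and $\omega^{N_j}=\omega_*$, and let
\[
\gamma_{j+1}=\sigma^2\gamma_j\langle z_0,z_{N_j}\rangle,\qquad Z_j=\gamma_j|z_{N_j}|.
\]
For small $\sigma$, induction and \eqref{eq:asym} show that $N_j\ge1/\sigma$, that $z_{N_j}/|z_{N_j}|$ is as close to $\omega_*$ as we wish, and that $0<\gamma_{j+1}<\gamma_j$. The contraction principle on $[0,1]^{\mathbb N}$ with the supremum metric provides numbers $\delta_j$ such that
\[
\delta_j|t_{N_j}|=2+\delta_{j+1}/(1-\kappa).
\]
Then $\delta_j\asymp1/N_j$, so that
\begin{equation}\label{eq:scales}
\gamma_j\asymp\sigma\delta_j,\qquad Z_j=O(\sigma\delta_j),\qquad\delta_{j+1}\asymp\sigma Z_j,\qquad\gamma_{j+1}\asymp\sigma^2Z_j .
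\end{equation}
Consider the points
\[
\bp_{j,k}=\big((-1)^j(1+\delta_jt_k),\ \gamma_jz_k\big),\qquad0\le k\le N_j .
\]
They have $t\asymp\delta_j$ for $k\le J$, $-t\gtrsim\delta_j$ for $J<k<N_j$, and $t=\delta_{j+1}/(1-\kappa)$ for $k=N_j$. By \eqref{eq:scales}, they lie in the first, second, and third region of \eqref{eq:regions}, respectively. Hence, for $k<N_j$, the heavy-ball step with momentum $b_k$ takes $\bp_{j,k}$ to $\bp_{j,k+1}$. At $\bp_{j,N_j}$, the coordinate $z$ lies in the sector around $\omega_*$ on which $h$ is quadratic. The gradient step there is $(t,z)\mapsto((1-\kappa)t,\sigma^2\langle z_0,z\rangle z_0)$, and it leads to $\bp_{j+1,0}$. We now check that the test selects exactly these steps.

\emph{Acceptances.} There is $\nu\in(0,1)$, independent of $j$, such that $F(\bp_{j,k+1})\le(1-\nu)F(\bp_{j,k})$ for $k<N_j$. For $k\le J$, this follows from the strict decrease of $t_k$ and from the expansion $F(\bp_{j,k})=\delta_j^2\big(\frac\kappa2(t_k)_+^2+O(\sigma^2)\big)$, which holds up to $k=J+1$. For $k>J$, it follows from \eqref{eq:mono}. In the last step, we also use $\bar a>1$ to get
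\[
F(\bp_{j,N_j})\le\big(\tfrac12+O(\sigma^2)\big)Z_j^2\le h(\gamma_jz_{N_j}).
\]
Since $\|\nabla F\|^2\le4F$, the candidates for $1\le k<N_j$ are accepted whenever $0<c\le\nu/4$.

\emph{Rejections.} Recall that the momentum of a candidate is at least $1/2$. The candidate at $\bp_{j,N_j}$ has $t\ge\kappa\delta_j/8$. By \eqref{eq:bounds}, its energy is $\gtrsim\delta_j^2$, while the current energy is $O(\sigma^2\delta_j^2)$. The next candidate, at $\bp_{j+1,0}$, has $|z|\ge(\frac12-O(\sigma^2))Z_j$. Its energy is $\gtrsim Z_j^2$, while the current energy is $O(\sigma^2Z_j^2)$. Both candidates are rejected.

Thus, if $0<c\le\nu/4$, the algorithm applied to $F$ from rest at $\bp_{0,N_0}$ visits all $\bp_{j,k}$ with $j\ge1$ in order. All iterates and candidates have norm less than two, and both $(1,0)$ and $(-1,0)$ are cluster points.

\medskip\noindent\textbf{Step 5: Realization as an MFoE.} We use images of size $(1\times4)$, with orthonormal coordinates $\bxi=(u,z,v)$ in which the $v$-axis consists of the constant images. Each $\bw_i$ in \eqref{eq:ridge} is then a zero-mean filter. Let $\mathbf T_i$ be its zero-padded convolution matrix, which is upper triangular and Toeplitz with first row $\bw_i$. No other row is a nonzero multiple of $\bw_i$, and $\|\mathbf T_i\|\le2\|\bw_i\|$. Let $\mathbf D$ be the corresponding matrix of the filter $(1,-1,0,0)$. It is invertible and has norm at most two.

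All experts have $d=1$, $\mathbf Q=1$, and $\tau=2$. The potential $\psi_\mu$ with parameter $\mu$ then satisfies
\[
\psi_\mu''(s)=\begin{cases}1/2,&|s|<\mu,\\-1/2,&\mu<|s|<2\mu,\\0,&|s|>2\mu.\end{cases}
\]
On either side of the origin, the jumps of $\psi_\mu''$ at the inner and outer knots have opposite signs and moduli $1$ and $1/2$.

By avoiding finitely many hyperplanes, we choose an image $\bar\bx$ with pixel values close to $(4,3,2,1)$ such that, for every $i$, the first entry of $\mathbf T_i\bar\bx$ is nonzero and no other entry has $1/2$, $1$, or $2$ times its modulus. Let $\bx=M\bar\bx+\bxi$, with $\|\bxi\|<2$ and $M$ large.

For each $i$, we take an expert with filter $\mathbf T_i$ (inner knot) or $\sqrt2\,\mathbf T_i$ (outer knot). We choose $\mu_i$ so that its first response crosses a knot of the sign required by \eqref{eq:ridge} exactly when $\langle\bw_i,\bxi\rangle=e_i$. For large $M$, no other knot is met by any of its responses. This expert thus contributes the $i$th term of \eqref{eq:ridge}, plus a quadratic polynomial with Hessian $O(\|\bw_i\|^2)$. We add one expert with filter $\mathbf D/4$ and $\mu=M/6$. All its responses lie in $(\mu,2\mu)$, so its Hessian is $-\mathbf D^T\mathbf D/32$. On the ball, the experts add up to
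\[
F(u,z)-\tfrac12|z|^2-p(\bxi),
\]
where $p$ is quadratic with Hessian $\mathbf D^T\mathbf D/32+O(\Gamma)$. The implied constants are absolute, so this Hessian is positive definite.

Let $\lambda\le\frac14+O(\Gamma)$ be the squared norm of the stacked filters. Since $\psi_\mu(s)=\lambda\psi_{\mu/\sqrt\lambda}(s/\sqrt\lambda)$, the sum of the experts is $\lambda R$ for a regularizer \eqref{eq:mfoe} with $\|\mathbf W\|=1$. For $\ell\in[1,2]$, positive definiteness provides an invertible $\mathbf H$ and a vector $\mathbf y$ such that
\[
\tfrac12\|\mathbf H\bx-\mathbf y\|^2=\tfrac12|z|^2+\tfrac\ell2v^2+p(\bxi)+\text{const}.
\]
Then $f=F(u,z)+\frac\ell2v^2+\text{const}$ on the ball. The constant $L=\|\mathbf H\|^2+\lambda$ is continuous in $\ell$. It is at most $\frac{11}8+O(\Gamma)<2$ for $\ell=1$ and exceeds two for $\ell=2$. We choose $\ell$ so that $2-\nu/2\le L<2$. Then $\alpha=1<2/L$ and $0<c=1-L/2\le\nu/4$. Started at $\bxi=(\bp_{0,N_0},0)$, Algorithm~\ref{alg} keeps $v=0$ and follows the bounded, nonconvergent sequence of Step~4. $\square$

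\end{document}
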